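\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Ee}{{\mathcal E}}
\newcommand{\Ff}{{\mathcal F}}
\newcommand{\Hh}{{\mathcal H}}
\newcommand{\Mm}{{\mathcal M}}
\newcommand{\Oo}{{\mathcal O}}
\newcommand{\Pp}{{\mathcal P}}
\newcommand{\Xx}{{\mathcal X}}
\newcommand{\Yy}{{\mathcal Y}}
\newcommand{\Zz}{{\mathcal Z}}
\newcommand{\eps}{{\varepsilon}}
\newcommand{\non}{\mathrm{non}(\mathcal N)}
\newcommand{\cov}{\mathrm{cov}(\mathcal N)}

\begin{document}
\title[Learnability in outer probability]{Learnability in outer probability and generic smooth families of predictors}
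\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
L\^e defined learnability by convergence in outer probability, so that the error of a learning algorithm need not be a random variable. We ask whether this makes more models learnable, and we prove in ZFC that it does. Our examples are generic smooth families of maps $[0,1]^p\to\R^q$ with an unbounded number of parameters, observed with Gaussian outliers at a rate $t\in(0,1)$, under the loss given by a kernel mean embedding. No algorithm with measurable error learns such a model. If $q>p$ and $t<1/2$, the model is nevertheless learnable in outer probability, with zero error and exponentially small failure probability. Both thresholds are sharp: in all other cases learnability is independent of ZFC. The main step is to show that for $q>p$ a single point of a graph determines its parameter, apart from finitely many exceptional points on each graph.
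\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

\subsection{The concept of consistency in outer probability}
A learning algorithm $A$ assigns a predictor $A(S)$ to a sample $S$ of $n$ independent observations with an unknown law $\mu$. One wants the estimation error of $A(S)$ to be small with high probability, uniformly over the laws in the model. This requirement presupposes that the error is a $\mu^n$-measurable function of $S$. In \cite[Definition 3.9, Remark 3.10]{Le} L\^e removed the presupposition and asked only that the set of unsuccessful samples have small \emph{outer} measure.

In \cite{Le} the change serves to make proofs rigorous without checking that approximate minimizers can be chosen measurably. This suggests that it is only a convenience, and that a successful algorithm can always be replaced by one whose error is measurable. In this article we examine that expectation.

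\medskip
\noindent\textbf{Question.} \emph{Is there a model of supervised learning, with Borel or even smooth ingredients, that is learnable in outer probability but not by any algorithm with measurable error?}
\medskip

Measurability of the error is a much weaker requirement than measurability of the algorithm. It holds for every algorithm if the laws in the model are discrete, and for every algorithm whose error vanishes almost surely. Hence a model without a Borel learner does not answer the question.

\subsection{Previous works}

1. Outer probability is a standard tool for empirical processes \cite{VW}. Definitions of learnability that use it also appear in \cite{KW} and \cite{LMPT}. Under the continuum hypothesis (CH), Blumer, Ehrenfeucht, Haussler and Warmuth gave a class of VC dimension one with a sample-consistent rule that fails to learn \cite{BEHW}. Campos, Fernandes and Rodrigues obtained such an example in ZFC \cite{CFR}. These results exhibit one bad algorithm, whereas our question concerns the existence of a good one.

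2. Ben-David, Hrube\v s, Moran, Shpilka and Yehudayoff found a model that is learnable if and only if $2^{\aleph_0}<\aleph_\omega$ \cite{BHMSY}, and Hart showed that it has no Borel learner \cite{Hart}. A recent independence result of this kind is \cite{BMM}. In these works the laws have countable support, so the two definitions compared here coincide. The device of choosing the first suitable hypothesis in a well-ordering goes back to Sierpi\'nski, and Pestov used it for learning under non-atomic measures \cite{Pestov}. We use it in the one statement below that assumes CH. To our knowledge, the two definitions of learnability have not been separated before.

3. Several of our tools come from other fields. The count in Proposition \ref{prop:count} is an instance of multijet transversality \cite[Chapter II]{GG} and has the form of Hrushovski's predimension inequality \cite{Hr}. Passing from such a count to a learner by matching and compactness is familiar from one-inclusion graphs \cite{HLW}, \cite{BCDMY}. De la Vega \cite{dlV} and Schmerl \cite{Sch} found, for coverings of the plane by sprays, that general position can remove CH from a decomposition of Sierpi\'nski type. Lemma \ref{lem:fubini} adapts Freiling's argument \cite{Fr} for the Fubini theorem without joint measurability, whose consistency is due to Friedman \cite{Fri}.

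\subsection{Main contributions}

\

1. Separation of the Two Definitions: We answer the Question affirmatively in ZFC. The loss is the kernel loss of \cite{Le}, and the separation holds for a generic smooth family of predictors (Theorem \ref{thm:main}(1), (2)).

2. Identification from One Observation: For a generic smooth family of maps $f_\theta:\R^p\to\R^q$ with $q>p$, a single function recovers $\theta$ from $(x,f_\theta(x))$, for every $\theta$ and all but finitely many $x$. This holds whatever the dimension of $\theta$ is (Theorem \ref{thm:one}).

3. Two Sharp Thresholds: ZFC proves the learnability of our models exactly when there are more outputs than inputs and the rate of outliers is below one half. In all remaining cases learnability is independent of ZFC (Theorem \ref{thm:main}(3)).

4. Dominated Models: The two definitions agree for dominated models with a separable hypothesis space (Proposition \ref{prop:dom}).

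\subsection{Organization of this article}

\

Section \ref{sec:model}: Smooth Generative Models with Outliers. We define the models and state the main theorem.

Section \ref{sec:generic}: Generic Families of Graphs. We bound the number of coincidences among finitely many graphs and deduce Theorem \ref{thm:one}.

Section \ref{sec:conf}: Confusion Measures. We develop lower bounds that apply to non-measurable algorithms.

Section \ref{sec:proof}: Comparison of the Two Notions of Learnability. We prove the main theorem and treat dominated models.

Section \ref{sec:disc}: Discussion of Results. We comment on the scope of the results and state an open problem.

\section{Smooth generative models with outliers}\label{sec:model}

In this section we fix the two notions of learnability (Definition \ref{def:learn}), introduce our models (Definition \ref{def:model}), and state the main result (Theorem \ref{thm:main}).

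\subsection{Notation, conventions, and preliminaries}\label{subs:not}

\

$\bullet$ We work in ZFC unless a further hypothesis is named. Statements about independence presuppose that ZFC is consistent.

$\bullet$ The outer and inner measures of a measure $m$ are $m^*$ and $m_*$. A function is $m$-measurable if it is measurable for the completion of $m$. We write $m\le m'$ if this inequality holds on every measurable set.

$\bullet$ A statistical learning model $(\Zz,\Hh,R,\Pp)$ has a measurable sample space $\Zz$, a hypothesis space $\Hh$, a set $\Pp$ of probability measures on $\Zz$, and risks $R_\mu:\Hh\to\R$, $\mu\in\Pp$, that are bounded below. The estimation error is $\Ee_\mu(h)=R_\mu(h)-\inf_\Hh R_\mu$. A learning algorithm is an arbitrary map $A:\bigcup_n\Zz^n\to\Hh$.

$\bullet$ Fix $p,q\ge1$. Except in Definition \ref{def:learn} and Proposition \ref{prop:dom}, we take $\Xx=[0,1]^p$, $\Yy=\R^q$ and $\Zz=\Xx\times\Yy$. Let $\lambda$ be the Lebesgue measure on $\Xx$, let $\gamma$ be the standard Gaussian measure on $\Yy$, and put $\nu=\lambda\otimes\gamma$. Vectors carry the Euclidean norm and matrices the operator norm.

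$\bullet$ We fix a positive definite kernel $K(y,y')=\psi(y-y')$ on $\Yy$, where $\psi\not\equiv0$ is continuous and vanishes at infinity. The Gaussian, Laplacian and Mat\'ern kernels are examples. For a finite signed measure $m$ on $\Yy$, let $\|m\|_K^2=\iint K\,dm\,dm$ be the squared norm of its kernel mean embedding. If $\psi(y)=\psi(0)$, then $y$ is a period of $\psi$, and hence $y=0$. Therefore
\begin{equation}\label{eq:cK}
c_K:=\inf_{|y-y'|\ge1/4}\|\delta_y-\delta_{y'}\|_K^2=\inf_{|y|\ge 1/4}2\big(\psi(0)-\psi(y)\big)>0.
\end{equation}

$\bullet$ For Markov kernels (probabilistic morphisms) $h,h'$ from $\Xx$ to $\Yy$ we set
$$L^K(x,y,h)=\|h(x)-\delta_y\|_K^2,\qquad d(h,h')^2=\int_\Xx\|h(x)-h'(x)\|_K^2\,d\lambda(x).$$
The first is the instantaneous loss of \cite[Theorem 4.6]{Le}, and $d$ is a pseudometric.

$\bullet$ The cardinal $\non$ is the least size of a subset of $[0,1]$ that is not Lebesgue null. The cardinal $\cov$ is the least number of null sets that cover $[0,1]$. By the isomorphism theorem \cite[Theorem 17.41]{Ke}, every atomless Borel probability measure on a Polish space gives the same two cardinals. Each of the statements CH and $\non<\cov$ is consistent with ZFC. The second holds after adding $\aleph_2$ random reals to a model of GCH \cite[\S 11.4]{Bl}.

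\begin{definition}\label{def:learn}
An algorithm $A$ is \emph{$(\eps,\delta)$-accurate at size $n$} if
$$(\mu^n)^*\{S\in\Zz^n:\ \Ee_\mu(A(S))>\eps\}\le\delta\quad\text{for all }\mu\in\Pp.$$
It is \emph{uniformly consistent} if, for all $\eps,\delta>0$, it is $(\eps,\delta)$-accurate at all sufficiently large sizes. It is \emph{classical} if $\Ee_\mu\circ A$ is $\mu^n$-measurable on $\Zz^n$ for all $\mu\in\Pp$ and all $n$. A model is \emph{learnable} if it has a uniformly consistent algorithm, and \emph{classically learnable} if it has a classical one.
\end{definition}

These are the two notions of \cite[Definition 3.9, Remark 3.10]{Le}.

\subsection{Statement of the result}

Let $\Theta=\bigsqcup_{D\ge1}\R^D$ be the topological disjoint union, and write $D(\theta)=D$ for $\theta\in\R^D$. Let
$$\Ff=\prod_{D\ge1}C^\infty(\R^D\times\R^p,\R^q)$$
be the Fr\'echet space of smooth maps $f:\Theta\times\R^p\to\R^q$, with the topology of locally uniform convergence of all derivatives. We write $f_\theta=f(\theta,\cdot)$ and denote the graph of $f_\theta$ by $\Gamma_\theta\subset\R^p\times\R^q$. Let $P_\theta$ be the law of $(x,f_\theta(x))$ for $x\sim\lambda$.

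\begin{definition}\label{def:model}
For $f\in\Ff$, $t\in(0,1)$ and $\theta\in\Theta$ put
$$\mu_\theta=(1-t)P_\theta+t\nu,\qquad h_\theta(x)=(1-t)\delta_{f_\theta(x)}+t\gamma.$$
The model $\Mm(f,t)$ has the laws $\Pp=\{\mu_\theta:\theta\in\Theta\}$ and the risks $R_\mu(h)=\int L^K(x,y,h)\,d\mu(x,y)$. Its hypothesis space $\Hh$ is any fixed set of Markov kernels from $\Xx$ to $\Yy$ that contains all $h_\theta$.
\end{definition}

Thus the label of $x$ is $f_\theta(x)$ with probability $1-t$, and otherwise it is a Gaussian outlier. The kernel $h_\theta$ is a regular conditional probability measure for $\mu_\theta$. The bias--variance decomposition in the Hilbert space of $K$ gives $R_{\mu_\theta}(h)=d(h,h_\theta)^2+R_{\mu_\theta}(h_\theta)$, so
\begin{equation}\label{eq:excess}
\Ee_{\mu_\theta}(h)=d(h,h_\theta)^2.
\end{equation}
By dominated convergence, $\theta\mapsto h_\theta$ is $d$-continuous and $\theta\mapsto\mu_\theta^n$ is weakly continuous.

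\begin{theorem}\label{thm:main}
There is a dense $G_\delta$ set $\Ff_{\rm gen}\subset\Ff$ such that the following statements hold for all $f\in\Ff_{\rm gen}$ and $t\in(0,1)$.

(1) The model $\Mm(f,t)$ is not classically learnable.

(2) If $q>p$ and $t<1/2$, then $\Mm(f,t)$ is learnable. More precisely, there is an algorithm $A$ such that, for all $\theta\in\Theta$ and $n\ge1$,
\begin{equation}\label{eq:exact}
(\mu_\theta^n)_*\{S:\ A(S)=h_\theta\}\ge1-\exp\big(-2n(\tfrac12-t)^2\big).
\end{equation}

(3) If $q\le p$ or $t\ge1/2$, then $\Mm(f,t)$ is learnable under CH, and it is not learnable under $\non<\cov$.
\end{theorem}

\section{Generic families of graphs}\label{sec:generic}

In this section we show that the graphs of a generic family have few common points (Propositions \ref{prop:count} and \ref{prop:null}). For $q>p$ we then make all the graphs disjoint by deleting finitely many points from each (Theorem \ref{thm:one}).

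\subsection{Counting coincidences}

\begin{lemma}\label{lem:avoid}
Let $U\subset\R^k$ be open and let $k<M$. Let $f\mapsto\Phi_f$ be a linear map from $\Ff$ to $C^\infty(U,\R^M)$ that is continuous for locally uniform convergence on $U$. Assume that every point of $U$ has a compact neighborhood $C\subset U$ and a linear map $\R^M\to\Ff$, $v\mapsto g_v$, with $\Phi_{g_v}\equiv v$ on $C$. Then the set of $f$ for which $\Phi_f$ has no zero is a dense $G_\delta$ subset of $\Ff$.
\end{lemma}

\begin{proof}
For such a neighborhood $C$, the set $\{f:0\notin\Phi_f(C)\}$ is open. To see that it is dense, fix $f$. Since $k<M$, the set $\Phi_f(C)$ is Lebesgue null, so there are arbitrarily small $v$ with $-v\notin\Phi_f(C)$. For these $v$, the map $\Phi_{f+g_v}$ has no zero on $C$. Countably many neighborhoods $C$ cover $U$, and Baire's theorem completes the proof.
\end{proof}

\begin{proposition}\label{prop:count}
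Assume that $q>p$. There is a dense $G_\delta$ set $\Ff_1\subset\Ff$ such that, for all $f\in\Ff_1$ and all finite sets $B\subset\Theta$ and $V\subset\R^p\times\R^q$,
\begin{equation}\label{eq:count}
\sum_{\theta\in B}|\Gamma_\theta\cap V|-\Big|V\cap\bigcup_{\theta\in B}\Gamma_\theta\Big|\le\sum_{\theta\in B}\frac{D(\theta)}{q-p}.
\end{equation}
\end{proposition}

\begin{proof}
A \emph{pattern} consists of positive integers $D_1,\dots,D_m$ and subsets $I_1,\dots,I_r$ of $\{1,\dots,m\}$, each with at least two elements. Put $a_j=\min I_j$ and $c=\sum_j(|I_j|-1)$, and note that $r\le c$. Let $U\subset\prod_a\R^{D_a}\times(\R^p)^r$ be the open set of all $(\theta_1,\dots,\theta_m,x_1,\dots,x_r)$ for which the points
$$(\theta_a,x_j)\in\Theta\times\R^p,\qquad 1\le j\le r,\ a\in I_j,$$
are pairwise distinct. Define $\Phi_f:U\to\R^{qc}$ by
$$\Phi_f=\big(f(\theta_a,x_j)-f(\theta_{a_j},x_j)\big)_{j\le r,\ a\in I_j\setminus\{a_j\}}.$$
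Given a point of $U$, choose smooth functions $\chi_{aj}$ on $\Theta\times\R^p$ that equal $1$ near $(\theta_a,x_j)$ and vanish near the other listed points. Then $g_v=\sum_j\sum_{a\in I_j\setminus\{a_j\}}\chi_{aj}v_{aj}$ satisfies $\Phi_{g_v}\equiv v$ near the given point. Hence Lemma \ref{lem:avoid} applies to every pattern with $qc>\sum_aD_a+pr$. Let $\Ff_1$ be the intersection of the resulting countably many dense $G_\delta$ sets.

Now take $f\in\Ff_1$, a set $B=\{\theta_1,\dots,\theta_m\}$ of distinct parameters, and a finite set $V$. Let $(x_j,y_j)$, $j\le r$, be the points of $V$ that lie on at least two of the graphs $\Gamma_{\theta_a}$. If $r=0$, there is nothing to prove. Otherwise put $D_a=D(\theta_a)$ and $I_j=\{a:(x_j,y_j)\in\Gamma_{\theta_a}\}$. The left side of \eqref{eq:count} equals $c$.

Suppose that $(\theta_a,x_j)=(\theta_{a'},x_{j'})$ with $a\in I_j$ and $a'\in I_{j'}$. Then $a=a'$ and $y_j=f(\theta_a,x_j)=y_{j'}$, so $j=j'$. Thus our configuration belongs to $U$, and it is a zero of $\Phi_f$. By the definition of $\Ff_1$,
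$$qc\le\sum_aD_a+pr\le\sum_aD_a+pc.$$
This proves \eqref{eq:count}.
\end{proof}

For $q\le p$ we put $\Ff_1=\Ff$. The next statement holds for all $p$ and $q$.

\begin{proposition}\label{prop:null}
There is a dense $G_\delta$ set $\Ff_2\subset\Ff$ such that $P_\theta(\Gamma_{\theta'})=0$ whenever $f\in\Ff_2$ and $\theta\ne\theta'$.
\end{proposition}

\begin{proof}
Fix $D,D'$ and put $k=D+D'+p$. Let $U\subset\R^D\times\R^{D'}\times\R^p$ be the set of $(\theta,\theta',x)$ with $\theta\ne\theta'$ in $\Theta$. Let $\Phi_f(\theta,\theta',x)$ be the Taylor polynomial of order $k$, at $u=x_1$, of the first component of
$$u\mapsto(f_\theta-f_{\theta'})(u,x_2,\dots,x_p).$$
We regard it as an element of the $(k+1)$-dimensional space of polynomials in $u$ of degree at most $k$. Given a point of $U$, take a smooth function $\chi$ on $\Theta$ that equals $1$ near $\theta$ and $0$ near $\theta'$. For a polynomial $v$ put $g_v(\vartheta,x)=(\chi(\vartheta)v(x_1),0,\dots,0)$. Then $\Phi_{g_v}\equiv v$ near the given point, so Lemma \ref{lem:avoid} applies. Let $\Ff_2$ be the intersection of the resulting sets over all $D,D'$.

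If $f\in\Ff_2$ and $\theta\ne\theta'$, then the zeros of $f_\theta-f_{\theta'}$ on each line parallel to the first axis are isolated. By Fubini's theorem, the closed set $\{f_\theta=f_{\theta'}\}$ is null.
\end{proof}

\subsection{Identification from one observation}

\begin{theorem}\label{thm:one}
Assume that $q>p$ and $f\in\Ff_1$. There is a map $b:\R^p\times\R^q\to\Theta$ such that, for every $\theta\in\Theta$, the equality
$$b\big(x,f_\theta(x)\big)=\theta$$
holds for all $x\in\R^p$ with at most $k_\theta:=\lceil D(\theta)/(q-p)\rceil$ exceptions.
\end{theorem}

\begin{proof}
We look for sets $\Gamma'_\theta\subset\Gamma_\theta$ that satisfy the following conditions.

(i) For each point $z$ and each pair $\theta\ne\theta'$, we have $z\notin\Gamma'_\theta\cap\Gamma'_{\theta'}$.

(ii) For each $\theta$ and each $W\subset\Gamma_\theta$ with $|W|=k_\theta+1$, we have $W\cap\Gamma'_\theta\ne\emptyset$.

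A family $(\Gamma'_\theta)$ is a point of the space $\prod_\theta\{0,1\}^{\Gamma_\theta}$, which is compact by Tychonoff's theorem. Each instance of (i) or (ii) involves finitely many coordinates, so it defines a closed set. It therefore suffices to satisfy finitely many instances at a time.

Let $B$ and $V$ be the finite sets of parameters and points that occur in these instances. Form a list of sets in which $\Gamma_\theta\cap V$ appears
$$n_\theta=\max\{0,\ |\Gamma_\theta\cap V|-k_\theta\}$$
times for each $\theta\in B$. If a sublist involves exactly the parameters in $B'\subset B$, then by \eqref{eq:count} its union has at least
$$\sum_{\theta\in B'}\big(|\Gamma_\theta\cap V|-k_\theta\big)=\sum_{\theta\in B'}n_\theta$$
elements. This is at least the length of the sublist. By Hall's marriage theorem \cite{Hall}, the list has a system of distinct representatives. Let $\Gamma'_\theta$ consist of the $n_\theta$ representatives belonging to $\theta$, and let it be empty for $\theta\notin B$. These sets are disjoint, and $\Gamma'_\theta$ misses at most $k_\theta$ points of $\Gamma_\theta\cap V$ for $\theta\in B$. So the given instances hold.

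Consequently some family satisfies all instances of (i) and (ii). Put $b=\theta$ on $\Gamma'_\theta$, and let $b$ be constant on the remaining points.
\end{proof}

\section{Confusion measures}\label{sec:conf}

The usual way to prove a lower bound is to generate a sample that is typical for two distant parameters at once and to apply Fubini's theorem. For a non-measurable algorithm the last step can fail. In this section we give two conditions under which the argument remains valid (Lemmas \ref{lem:classical} and \ref{lem:fubini}), and we show when they are met (Proposition \ref{prop:conf}).

\subsection{Two lower bounds}

Fix $f$ and $t$. Call a pair $(\theta,\theta')$ \emph{far} if
$$\lambda\{x\in\Xx:\ |f_\theta(x)-f_{\theta'}(x)|\ge1/4\}\ge1/4.$$
The far pairs form a Borel set. By \eqref{eq:cK}, a far pair satisfies $d(h_\theta,h_{\theta'})^2\ge(1-t)^2c_K/4$. Put $\eps_0=(1-t)^2c_K/20$. By \eqref{eq:excess} and the triangle inequality,
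\begin{equation}\label{eq:far}
\max\{\Ee_{\mu_\theta}(h),\ \Ee_{\mu_{\theta'}}(h)\}>\eps_0\quad\text{for all $h\in\Hh$ and all far pairs }(\theta,\theta').
\end{equation}

\begin{definition}\label{def:conf}
Let $\pi,\pi'$ be atomless Borel probability measures on $\Theta$. A \emph{confusion measure of size $n$} with priors $\pi,\pi'$ is a Borel measure $\rho$ on the space of triples $(\theta,\theta',S)\in\Theta\times\Theta\times\Zz^n$ such that:

(a) the total mass of $\rho$ exceeds $2/3$, and $(\theta,\theta')$ is far $\rho$-almost everywhere;

(b) the $(\theta,S)$-marginal of $\rho$ is at most $\pi(d\theta)\mu_\theta^n(dS)$;

(c) the $(\theta',S)$-marginal of $\rho$ is at most $\pi'(d\theta')\mu_{\theta'}^n(dS)$.
\end{definition}

\begin{lemma}\label{lem:classical}
Assume that there is a confusion measure of size $n$ whose $S$-marginal is absolutely continuous with respect to $\nu^n$. Then no classical algorithm is $(\eps_0,1/3)$-accurate at size $n$.
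\end{lemma}

\begin{proof}
Suppose that $A$ is such an algorithm, and put $e(\theta,S)=d(A(S),h_\theta)^2$. Since $\mu_\theta^n\ge t^n\nu^n$, each function $e(\theta,\cdot)$ is $\nu^n$-measurable. Hence there is a Borel set $W\subset\Zz^n$ with $\nu^n(W)=1$ on which $e(\theta,\cdot)$ is Borel for all $\theta$ in a countable dense subset of $\Theta$. The function $e$ is continuous in $\theta$, so it is jointly Borel on $\Theta\times W$.

It follows that $B=\{(\theta,S)\in\Theta\times W:e(\theta,S)>\eps_0\}$ is a Borel set. By accuracy, its section at $\theta$ has $\mu_\theta^n$-measure at most $1/3$. For $\rho$-almost every triple we have $S\in W$, and then \eqref{eq:far} shows that $(\theta,S)\in B$ or $(\theta',S)\in B$. By (b) and (c), the mass of $\rho$ is at most $2/3$. This contradicts (a).
\end{proof}

\begin{lemma}\label{lem:fubini}
Assume that $\non<\cov$, and that there is a confusion measure of size $n$ whose $(\theta,\theta')$-marginal is absolutely continuous with respect to $\pi\otimes\pi'$. Then no algorithm is $(\eps_0,1/3)$-accurate at size $n$.
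\end{lemma}

\begin{proof}
Suppose that $A$ is such an algorithm. For each $\theta$ choose a Borel set $B_\theta\subset\Zz^n$ with $\mu_\theta^n(B_\theta)\le1/3$ that contains all $S$ with $\Ee_{\mu_\theta}(A(S))>\eps_0$. By \eqref{eq:far}, $B_\theta\cup B_{\theta'}=\Zz^n$ for every far pair.

Disintegrate the confusion measure as
$$\rho=r(\theta,\theta')\,\pi(d\theta)\,\pi'(d\theta')\,\rho_{\theta,\theta'}(dS),$$
where $\rho_{\theta,\theta'}$ is a Borel probability kernel and the Borel density $r$ vanishes on all pairs that are not far. Choose a constant $c$ so large that $w=\min\{r,c\}$ satisfies $\iint w\,d\pi\,d\pi'>2/3$. Put
$$u(\theta,\theta')=w(\theta,\theta')\,\rho_{\theta,\theta'}(B_\theta),\qquad v(\theta,\theta')=w(\theta,\theta')\,\rho_{\theta,\theta'}(B_{\theta'}).$$
These functions take values in $[0,c]$, and $u+v\ge w$ everywhere. They need not be jointly measurable, but $u(\theta,\cdot)$ and $v(\cdot,\theta')$ are Borel for all $\theta$ and $\theta'$.

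Testing (b) on a countable algebra that generates the Borel sets of $\Zz^n$, we find that the inequality of measures
$$\int r(\theta,\theta')\,\rho_{\theta,\theta'}\,d\pi'(\theta')\le\mu_\theta^n$$
holds for $\pi$-almost every $\theta$. The same argument applies to (c). Therefore
\begin{equation}\label{eq:sections}
\int u(\theta,\cdot)\,d\pi'\le\tfrac13\ \text{ for $\pi$-a.e.\ }\theta,\qquad\int v(\cdot,\theta')\,d\pi\le\tfrac13\ \text{ for $\pi'$-a.e.\ }\theta'.
\end{equation}

Consider sequences $\omega=(\theta_i)$ and $\omega'=(\theta'_i)$ under the measures $\pi^\N$ and $(\pi')^\N$, respectively. For a bounded function $g$ on $\Theta\times\Theta$ write
$$\bar g(\omega,\omega')=\limsup_{k\to\infty}\frac1k\sum_{i=1}^kg(\theta_i,\theta'_i).$$
We apply the strong law of large numbers for independent, uniformly bounded variables, using \eqref{eq:sections} for $u$ and $v$ and Fubini's theorem for $w$. We obtain conull sets $\Omega_0$ and $\Omega_1$ of sequences with the following properties.

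(i) If $\omega\in\Omega_0$, then $\bar u(\omega,\omega')\le1/3$ and $\bar w(\omega,\omega')>2/3$ for all $\omega'$ outside a null set $N(\omega)$.

(ii) If $\omega'\in\Omega_1$, then $\bar v(\omega,\omega')\le1/3$ for all $\omega$ outside a null set $N'(\omega')$.

Take a non-null set $T\subset\Omega_0$ of cardinality $\non$. Since $\non<\cov$, some $\omega'\in\Omega_1$ lies outside $\bigcup_{\omega\in T}N(\omega)$. Since $T$ is not null, some $\omega\in T$ lies outside $N'(\omega')$. At this pair, $2/3<\bar w\le\bar u+\bar v\le2/3$, a contradiction.
\end{proof}

\subsection{Existence of confusion measures}

\begin{proposition}\label{prop:conf}
For each $n\ge1$ there is a dense open set $\Oo_n\subset\Ff$ such that the following statements hold for all $f\in\Oo_n$ and $t\in(0,1)$.

(1) There is a confusion measure of size $n$ whose $S$-marginal is at most $\nu^n$.

(2) If $q\le p$ or $t\ge1/2$, there is a confusion measure of size $n$ whose $(\theta,\theta')$-marginal is absolutely continuous with respect to the product of its priors.
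\end{proposition}

\begin{proof}
We use parameters for which $f_\theta$ is close to a step function with independent Gaussian values. Put $\eta=1/100$.

\smallskip
\emph{Step 1: the open set.} Fix $a\in[1/2,1)$ with $a^n\ge1-\eta/2$. Divide $\Xx$ into $N$ equal cubes, and let $Q_1,\dots,Q_N$ be the concentric open cubes of volume $a/N$. Their closures are disjoint. Let $\Omega\subset\Xx^n$ be the open set of tuples whose entries lie in $n$ different cubes $Q_j$. Call a pair $\xi,\xi'\in(\R^q)^N$ \emph{spread} if $|\xi_j-\xi'_j|\ge1/2$ for at least $2N/3$ indices $j$. For all sufficiently large $N$ we have
\begin{equation}\label{eq:N}
N\ge12n,\qquad\lambda^n(\Omega)\ge1-\eta,\qquad(\gamma^N\otimes\gamma^N)\{\text{spread pairs}\}\ge1-\eta.
\end{equation}
Indeed, $\lambda^n(\Omega)=a^n\prod_{i<n}(1-i/N)$. The last inequality follows from the law of large numbers, because $|\xi_j-\xi'_j|<1/2$ has probability at most $(4\pi)^{-1/2}<1/3$.

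Fix such an $N$. Choose $\ell>1$ with $\gamma^N\big((1-\ell,\ell-1)^{Nq}\big)\ge1-\eta$, and put
$$C=[-\ell,\ell]^{nq},\qquad C'=(1-\ell,\ell-1)^{nq}.$$
Then $\gamma^n(C')\ge1-\eta$. Write the points of $\R^{1+Nq}\subset\Theta$ as $(s,\xi)$ with $s\in\R$ and $\xi\in(\R^q)^N$. Let $J$ be the $q\times p$ matrix with ones on the diagonal and zeros elsewhere. Let $\tau>0$ be a small number, to be fixed in Step 2 in terms of $n,p,q,\ell$.

Let $\Oo_{n,N}$ be the set of $f\in\Ff$ such that, for $s\in\{0,\tau\}$ and every $j$, the map
\begin{equation}\label{eq:close}
(\xi,x)\mapsto f\big((s,\xi),x\big)-\xi_j-sJx
\end{equation}
and its derivative have norm less than $\tau/2$ on $[-\ell,\ell]^{Nq}\times\overline{Q_j}$. This is an open condition on the factor of $\Ff$ with $D=1+Nq$. It can be satisfied because the sets $\overline{Q_j}$ are disjoint. Let $\Oo_n$ be the union of the sets $\Oo_{n,N}$ over the infinitely many admissible $N$. It is open. It is also dense, because a basic open subset of $\Ff$ restricts only finitely many factors.

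From now on let $f\in\Oo_{n,N}$. We put $\pi_s=\delta_s\otimes\gamma^N$ and use the priors $\pi=\pi_0$ and $\pi'=\pi_\tau$.

\smallskip
\emph{Step 2: passing a graph through a sample.} Let $x\in\Omega$ with $x_i\in Q_{j_i}$, and let $\xi\in(-\ell,\ell)^{Nq}$. For $\alpha=(\alpha_1,\dots,\alpha_n)\in C$, let $\xi[\alpha]$ be obtained from $\xi$ by replacing each block $\xi_{j_i}$ with $\alpha_i$. For $s\in\{0,\tau\}$ define
$$F_s(\alpha)=\Big(f\big((s,\xi[\alpha]),x_i\big)\Big)_{i\le n}\in\R^{nq}.$$
This map depends on $x$ and on the blocks of $\xi$ that are not replaced. By the bounds on \eqref{eq:close}, on $C$ we have
$$|F_s(\alpha)-\alpha|\le\sqrt n\,(\tfrac12+\sqrt p)\,\tau,\qquad\|dF_s(\alpha)-I\|\le\sqrt n\,\tau/2.$$
Let $\varphi$ be the density of $\gamma^n$. We fix $\tau$ so small that $\sqrt n(\frac12+\sqrt p)\tau\le1/8$ and that these two bounds imply
\begin{equation}\label{eq:jac}
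(1-\eta)\,\varphi(F_s(\alpha))\,|\det dF_s(\alpha)|\le\varphi(\alpha)\quad\text{for all }\alpha\in C.
\end{equation}

For $y\in C'$, the map $\alpha\mapsto y+\alpha-F_s(\alpha)$ is a contraction of $C$ into its interior. So there is a unique $\alpha\in C$ with $F_s(\alpha)=y$. By the implicit function theorem it depends smoothly on $(\xi,x,y)$. Writing $z=(x,y)\in\Zz^n$, we have defined a smooth map
$$T_s:E=(-\ell,\ell)^{Nq}\times\Omega\times C'\to\Theta,\qquad T_s(\xi,z)=(s,\xi[\alpha]),$$
such that the graph with parameter $T_s(\xi,z)$ contains all $n$ points of $z$.

Let $m$ be the restriction of $(1-\eta)\gamma^N\otimes\nu^n$ to $E$. Its mass is at least $1-4\eta$. Let $m_s$ be the image of $m$ under $(\xi,z)\mapsto(T_s(\xi,z),z)$. We claim that
\begin{equation}\label{eq:dom}
m_s\le\pi_s(d\theta)\,P_\theta^n(dz).
\end{equation}
Fix $x$ and the blocks of $\xi$ that are not replaced. By the change of variables formula and \eqref{eq:jac}, the image of $(1-\eta)\gamma^n|_{C'}$ under $y\mapsto\alpha$ is at most $\gamma^n$. Integrating over $x$ and $\xi$, we see that the $(\theta,x)$-marginal of $m_s$ is at most $\pi_s\otimes\lambda^n$. Since $y_i=f_\theta(x_i)$, this proves \eqref{eq:dom}.

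Next, let $(\xi,z),(\xi',z')\in E$ with $(\xi,\xi')$ spread. Then
\begin{equation}\label{eq:isfar}
\big(T_0(\xi,z),\,T_\tau(\xi',z')\big)\text{ is far.}
\end{equation}
Indeed, at least $2N/3-2n\ge N/2$ indices $j$ satisfy $|\xi_j-\xi'_j|\ge1/2$ and are replaced in neither vector. On the corresponding cubes $Q_j$, the two functions are within $1/8$ of $\xi_j$ and $\xi'_j$, respectively. These cubes have total volume at least $a/2\ge1/4$.

\smallskip
\emph{Step 3: two graphs through the same points.} Restrict the measure
$$(1-\eta)\,\gamma^N(d\xi)\,\gamma^N(d\xi')\,\nu^n(dz)$$
to the set where $(\xi,z),(\xi',z)\in E$ and $(\xi,\xi')$ is spread. The remaining mass is at least $1-6\eta$. Put $\theta=T_0(\xi,z)$ and $\theta'=T_\tau(\xi',z)$. Obtain $S$ from $z$ by replacing each entry, independently with probability $t$, by a fresh draw from $\nu$. Let $\rho$ be the resulting measure on triples $(\theta,\theta',S)$.

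Condition (a) follows from \eqref{eq:isfar}. The $(\xi,z)$- and $(\xi',z)$-marginals are both at most $m$, and the random replacement sends $P_\theta^n$ to $\mu_\theta^n$. Hence \eqref{eq:dom} gives (b) and (c). The replacement preserves $\nu^n$, so the $S$-marginal is at most $\nu^n$. This proves (1).

\smallskip
\emph{Step 4: the case $q\le p$.} We show that the same $\rho$ satisfies (2). Fix the indices $j_1,\dots,j_n$, and fix the blocks $\beta,\beta'$ of $\xi,\xi'$ with the other indices. The remaining blocks $\alpha,\alpha'$ of $\theta,\theta'$ are smooth functions of $(x,y)\in Q_{j_1}\times\dots\times Q_{j_n}\times C'$. Differentiating the equations $F_0(\alpha)=y=F_\tau(\alpha')$ gives
\begin{equation}\label{eq:diff}
dF_0\,\dot\alpha=\dot y-\Lambda\dot x,\qquad dF_\tau\,\dot\alpha'=\dot y-\Lambda'\dot x.
\end{equation}
Here $\Lambda$ and $\Lambda'$ are block diagonal, with blocks $\partial_xf(\theta,x_i)$ and $\partial_xf(\theta',x_i)$.

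By the bounds on \eqref{eq:close}, each block of $\Lambda'-\Lambda$ has the form $\tau J+\Delta$ with $\|\Delta\|<\tau$. Since $q\le p$, we have $JJ^T=I$, so $(\tau J+\Delta)J^T$ is invertible. Thus $\Lambda'-\Lambda$ is surjective, and the two right sides in \eqref{eq:diff} can be prescribed arbitrarily. Hence $(x,y)\mapsto(\alpha,\alpha')$ is a submersion, and preimages of Lebesgue null sets under it are null.

A Borel $\pi\otimes\pi'$-null set has null sections in $(\alpha,\alpha')$ for almost all $(\beta,\beta')$. Integrating over $(\beta,\beta')$ and summing over $j_1,\dots,j_n$, we conclude that it is null for the $(\theta,\theta')$-marginal of $\rho$.

\smallskip
\emph{Step 5: the case $t\ge1/2$.} Here the points of each graph serve as outliers for the other. Restrict $m(d\xi,dz)\,m(d\xi',dz')$ to the set where $(\xi,\xi')$ is spread. The remaining mass is at least $1-9\eta$. Put $\theta=T_0(\xi,z)$ and $\theta'=T_\tau(\xi',z')$. Independently for each $i$, let the $i$-th entry of $S$ be
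$$\begin{cases}
z_i&\text{with probability }1-t,\\
z'_i&\text{with probability }1-t,\\
\text{a fresh draw from }\nu&\text{with probability }2t-1.
\end{cases}$$
Let $\rho$ be the resulting measure on triples. Condition (a) follows from \eqref{eq:isfar}.

By \eqref{eq:dom}, and since the $z'$-marginal of $m$ is at most $\nu^n$, the $(\theta,z,z')$-marginal is at most $\pi(d\theta)P_\theta^n(dz)\nu^n(dz')$. Under the latter measure, given $\theta$, the entries of $S$ are independent with law
$$(1-t)P_\theta+(1-t)\nu+(2t-1)\nu=\mu_\theta.$$
This gives (b), and (c) is symmetric. Finally, by \eqref{eq:dom} the $(\theta,\theta')$-marginal of $\rho$ is at most $\pi\otimes\pi'$. This completes the proof of Proposition \ref{prop:conf}.
\end{proof}

\section{Comparison of the two notions of learnability}\label{sec:proof}

In this section we prove Theorem \ref{thm:main}. We then show that the separation could not occur if the labels had densities (Proposition \ref{prop:dom}, Example \ref{ex:dom}).

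\subsection{Proof of Theorem \ref{thm:main}}

Put
$$\Ff_{\rm gen}=\Ff_1\cap\Ff_2\cap\bigcap_{n\ge1}\Oo_n.$$
By Baire's theorem this is a dense $G_\delta$ set. Let $f\in\Ff_{\rm gen}$.

(1) By Proposition \ref{prop:conf}(1) and Lemma \ref{lem:classical}, no classical algorithm is $(\eps_0,1/3)$-accurate at any size. The number $\eps_0$ does not depend on the size, so the model is not classically learnable.

(2) Let $b$ be the map of Theorem \ref{thm:one}, and let $S=(z_1,\dots,z_n)$. If some $\theta$ equals $b(z_i)$ for more than $n/2$ indices $i$, put $A(S)=h_\theta$. Otherwise let $A(S)$ be a fixed hypothesis.

The set $\Gamma_\theta\cap b^{-1}(\theta)$ differs from the closed set $\Gamma_\theta$ by finitely many points. Hence it is Borel and has $\mu_\theta$-measure $1-t>1/2$. By Hoeffding's inequality, the Borel event that it contains more than half of the entries of $S$ has probability at least $1-\exp(-2n(\frac12-t)^2)$. On this event $A(S)=h_\theta$, which proves \eqref{eq:exact}. By \eqref{eq:excess}, $A$ is uniformly consistent.

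(3) Assume CH, and well-order $\Theta$ so that every element has countably many predecessors. Let $A(S)=h_\theta$ for the first $\theta$ whose graph contains an entry of $S$. If there is no such $\theta$, let $A(S)$ be a fixed hypothesis.

Every graph is $\nu$-null, so Proposition \ref{prop:null} gives $\mu_\theta(\Gamma_{\theta'})=0$ for $\theta'\ne\theta$. Hence, $\mu_\theta^n$-almost surely, no entry of $S$ lies on the graph of a predecessor of $\theta$. With probability $1-t^n$, some entry lies on $\Gamma_\theta$. Therefore
$$(\mu_\theta^n)_*\{S:\ A(S)=h_\theta\}\ge1-t^n$$
for all $\theta$, and the model is learnable.

Assume instead that $\non<\cov$, and that $q\le p$ or $t\ge1/2$. By Proposition \ref{prop:conf}(2) and Lemma \ref{lem:fubini}, no algorithm is $(\eps_0,1/3)$-accurate at any size. So the model is not learnable. \qed

\begin{remark}\label{rem:robust}
(1) The proof of \eqref{eq:exact} uses little about $\lambda$ and $\nu$. The same majority vote recovers $\theta$, with the same bound, for every atomless law of $x$ and every law of the outliers.

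(2) The outliers are needed for Theorem \ref{thm:main}(1). If $t=0$ and $q>p$, the algorithm $S\mapsto h_{b(z_1)}$ has zero error almost surely, so it is classical. Thus an arbitrarily small rate of outliers destroys classical learnability, while learnability in outer probability persists for all $t<1/2$.

(3) The proof of Lemma \ref{lem:classical} uses only the $\nu^n$-measurability of the errors. Applied to the majority vote, it shows that $b$ is not Lebesgue measurable when $f\in\Ff_{\rm gen}$.
\end{remark}

\subsection{Dominated models}

\begin{proposition}\label{prop:dom}
Let $(\Zz,\Hh,R,\Pp)$ be a statistical learning model. Assume that every $\mu\in\Pp$ is absolutely continuous with respect to one probability measure $\sigma$, and that $\Hh$ has a countable dense subset for the distance $\sup_{\mu\in\Pp}|R_\mu(h)-R_\mu(h')|$. If the model is learnable, then it is classically learnable.
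\end{proposition}

\begin{proof}
Let $A$ be uniformly consistent, let $h_1,h_2,\dots$ be dense in $\Hh$, and fix $n$. Let $V_k$ be the set of $S\in\Zz^n$ for which $A(S)$ is within $1/n$ of $h_k$. These sets cover $\Zz^n$. Choose measurable envelopes $V_k^*\supset V_k$, so that every measurable subset of $V_k^*\setminus V_k$ is $\sigma^n$-null. Put $A'(S)=h_k$ for the least $k$ with $S\in V_k^*$. Then $A'$ takes countably many values, each on a measurable set, so it is classical.

Suppose that $A$ is $(\eps,\delta)$-accurate at size $n$, and let $\mu\in\Pp$. There is a measurable set $G$ with $\mu^n(G)\ge1-\delta$ on which $\Ee_\mu\circ A\le\eps$. If $\Ee_\mu(h_k)>\eps+1/n$, then $G\cap V_k=\emptyset$. In that case $G\cap V_k^*$ is $\sigma^n$-null and hence $\mu^n$-null. Consequently $\Ee_\mu\circ A'\le\eps+1/n$ almost everywhere on $G$. Thus $A'$ is $(\eps+1/n,\delta)$-accurate at size $n$, and it is uniformly consistent.
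\end{proof}

\begin{example}\label{ex:dom}
Take the loss $L^K$, any set $\Hh$ of Markov kernels, and any set $\Pp$ of laws on $\Xx\times\Yy$ that have marginal $\lambda$ and a Lebesgue density. Then $\Pp$ is dominated by $\nu$, and
$$|R_\mu(h)-R_\mu(h')|\le4\sqrt{\psi(0)}\;d(h,h').$$
The Hilbert space of $K$ is separable, and hence so is $(\Hh,d)$. By Proposition \ref{prop:dom}, the two notions of learnability agree for this model.
\end{example}

\section{Discussion of results}\label{sec:disc}

(1) Passing from probability to outer probability changes which models are learnable, already for smooth predictors and the Gaussian kernel. A proof of learnability in the sense of \cite{Le} therefore does not by itself yield an algorithm with measurable error. For dominated models with a separable hypothesis space, Proposition \ref{prop:dom} supplies one.

(2) Lower bounds need the same care. For $q>p$ and $t<1/2$, confusion measures of every size exist, and yet the model is learnable. So averaging over a continuous prior does not bound the error of an arbitrary algorithm, and no consistent additional axiom can make it do so.

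(3) The two thresholds have a common cause. If $q\le p$, two independently chosen graphs can meet, and the sample can be placed in their intersection. If $t\ge1/2$, the sample can be divided between two independently chosen graphs. In both cases a learner would violate a Fubini inequality for a product measure, which $\non<\cov$ rules out. For $q>p$, Proposition \ref{prop:count} shows that intersections of graphs are so sparse that a matching assigns each of them to one graph.

(4) In our examples the set $\Pp$ is a proper family of laws. We do not know whether ZFC separates the two notions for a model with a bounded Borel instantaneous loss in which $\Pp$ consists of all Borel probability measures on the sample space.

\end{document}
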